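# Reverse Engineering of Frequency Control under Random Loads: Gaussian Closure and Congestion Control in Dispersive Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We reverse-engineer primary frequency control when the loads never stop fluctuating. The model has linearized power flows, inertia and nondegenerate white load noise at every bus, and monotone Lipschitz frequency responses. These may have deadband, but their slopes are bounded below at large deviations. We prove that the dynamics is tracked by its Gaussian closure, with time-averaged mean-square error per bus at most $C\Delta^{1/4}$. The index $\Delta$ is small when local disturbances spread quickly, and $C$ is independent of the network and the time horizon. For identical buses with deadband droop and zero mean load deviation, the long-run error has exact order $\Delta$. We then consider a network at rest subjected to noise and a bounded load step. If $\Delta$ is small and the natural frequencies are well separated, the mean energies of the oscillation modes follow, up to a small average error, the congestion control algorithm of Kelly, Maulloo and Tan. This algorithm solves a convex problem. For odd responses that vanish in the deadband and zero aggregate load deviation, the weak-noise limit of that problem is proportional fairness, with the squared deadbands as capacities.**

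***Keywords*—Reverse engineering, frequency control, deadband, statistical linearization, proportional fairness, power networks.**

## I. Introduction

Primary frequency control adjusts generation in response to the local frequency. Chen and You [1] showed that, for constant loads, a power network under such control is a primal-dual algorithm for a cost minimization problem. Their model for this approach was the reverse engineering of Internet protocols, and their motivation was a future grid with very many control points and strongly fluctuating supply and demand.

Persistent fluctuations, however, leave the network with no equilibrium to converge to. Its state is a probability distribution in high dimension, which for nonlinear controls is generally not explicit. The deadband raises a second difficulty. With zero aggregate load deviation and no frequency-sensitive load, [1] shows that the frequencies may keep oscillating inside the deadband. The cost minimization problem does not say which oscillations occur.

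We ask what algorithm the network runs under random loads, and what problem it solves. We keep the linearized flows and general monotone controls of [1]. We assume inertia and white load noise at every bus, and response slopes that are bounded below at large deviations.

Specifically, we first replace each control curve by its best affine approximation under a self-consistent Gaussian law. The time-averaged error per bus is bounded in terms of a dispersion index $\Delta$ of the uncontrolled network (Theorem 1). The bound is uniform in the size, topology, line parameters and horizon, and the controls need not be nearly linear. For identical buses with deadband droop and zero mean load deviation, the long-run error tends to zero if and only if $\Delta$ does (Theorem 2).

We then identify the algorithm for dispersive networks with well-separated natural frequencies, started at rest under a bounded load step (Theorem 4). Noise increases the energy of each oscillation mode additively, and the controllers decrease it multiplicatively. The resulting equations are the primal congestion control algorithm of [2]. Modes are the flows, buses are the links, and effective droop gains are the congestion prices. The algorithm solves a convex problem that extends the one in [1] (Proposition 3).

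Finally, we treat the balanced deadband case with odd control curves. The weak-noise limit of the convex problem is Kelly's utility maximization problem, and its oscillation energy decays only as $1/\log(1/\varepsilon)$ in the noise intensity $\varepsilon$ (Theorem 5). A lower bound of the same order holds for the true dynamics on every network with at least $C\log(1/\varepsilon)$ buses, dispersive or not (Proposition 6).

## II. Related work

The interpretation of congestion control as utility maximization is due to Kelly, Maulloo and Tan [2] and Low and Lapsley [3]. For frequency control with constant loads, the corresponding results are in [1] and Zhao et al. [4]. Holding and Lestas [5] characterized the limiting oscillations of deterministic saddle point dynamics. In [1] the communication network supplies a method. Here its algorithm appears in the power network itself.

Frequency distributions under deadband have been studied with aggregated models; see, e.g., [6], [7]. A single aggregated frequency cannot describe oscillations between buses. Stochastic averaging, see [8], treats weakly damped oscillators in fixed dimension and gives an effective equation that is still nonlinear and stochastic. Our limit equations are deterministic, and our bounds do not depend on the dimension.

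The Gaussian closure is the classical statistical linearization of Booton [9] and Caughey [10]; see [11]. Holtzman [12] gave an early error analysis. We are not aware of an earlier criterion for its asymptotic exactness on large networks.

Three ideas in the proofs have precedents. Dispersion drives linear lattices to Gaussian states [13]. Damped motion can be estimated by comparison with undamped motion over a finite window [14]. Gaussian averages of convex functions are convex in the mean and scale parameters, as used in variational inference [15].

## III. System Model

Consider a connected network of $n\ge2$ buses. Let $L$ be its Laplacian with line parameters $B_{ij}>0$, and $M=\operatorname{diag}(M_i)$ the inertia matrix. The angle and frequency deviations satisfy

$$d\theta=\omega\,dt,\qquad M\,d\omega=-\big(L\theta+\phi(\omega)+P(t)\big)dt+dW^0. \tag{1}$$

Here $\phi(\omega)=(\phi_i(\omega_i))_i$, and $\phi_i$ is the frequency-sensitive load minus the controlled generation, i.e., $G_i-F_i$ in [1]. The load deviation $P(t)$ is deterministic and locally bounded, and the initial state is deterministic. The process $W^0$ is a two-sided Brownian motion with covariance $Q$, and $\mathcal F_t$ is generated by its increments up to time $t$.

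We assume that each $\phi_i$ is Lipschitz with $\phi_i(0)=0$, and that for some $K\ge1$,

$$\begin{gathered}K^{-1}\le M_i\le K,\qquad K^{-1}I\preceq Q\preceq KI,\\ 0\le\phi_i'\le K,\qquad \phi_i'\ge K^{-1}\ \text{outside }[-K,K].\end{gathered} \tag{2}$$

This covers deadband droop without load damping, and saturating droop with load damping. Unless stated otherwise, **$c$ and $C$ denote positive constants that depend only on $K$.** We write $Z$ for a standard normal variable and $m(t)=\min(t,1)$.

Let $\Omega=(M^{-1/2}LM^{-1/2})^{1/2}$. Its eigenvalues $0=\nu_0<\nu_1\le\dots\le\nu_{n-1}$ are the natural frequencies. Let $v_k$ be real orthonormal eigenvectors, with $v_0$ proportional to $M^{1/2}\mathbf 1$. With $\mathbf i=\sqrt{-1}$, put $y=M^{1/2}\omega$ and $z=y+\mathbf i\Omega M^{1/2}\theta$. Then $v_0^T\operatorname{Im}z=0$, and (1) becomes

$$dz=\big(\mathbf i\Omega z-\psi(y)-\pi\big)dt+dW,\qquad y=\operatorname{Re}z, \tag{3}$$

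where $\psi(y)=M^{-1/2}\phi(M^{-1/2}y)$, $\pi=M^{-1/2}P$ and $W=M^{-1/2}W^0$. The functions $\psi_i$ and the covariance $\Sigma$ of $W$ satisfy (2) with $\beta=K^2$ in place of $K$.

The matrix $\cos(t\Omega)$ is the impulse response of the uncontrolled network. Define the *dispersion index*

$$\Delta=\int_0^1\frac1n\sum_{i,j}\big[\cos(t\Omega)\big]_{ij}^4\,dt\in(0,1]. \tag{4}$$

It is small when an impulse at a typical bus spreads over many buses before the controls have time to act. Section V-D gives examples. We will also use

$$\int_0^h\cos^2(\nu\tau)\,d\tau\ge h/3\qquad\text{for all }h,\nu\ge0. \tag{5}$$

## IV. Gaussian Closure

### A. Frequency dynamics as linear dynamics with self-consistent gains

Let $\mathcal H$ be the closed span in $L^2$ of the constants and the increments of $W$, and $\Pi$ the orthogonal projection onto $\mathcal H$. For nonconstant $u\in\mathcal H$, Gaussian integration by parts gives

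$$\Pi\psi_i(u)=\mathbb E\psi_i(u)+\mathbb E\psi_i'(u)\,(u-\mathbb Eu). \tag{6}$$

The *Gaussian closure* is

$$d\hat z=\big(\mathbf i\Omega\hat z-\Pi\psi(\hat y)-\pi\big)dt+dW,\qquad \hat y=\operatorname{Re}\hat z, \tag{7}$$

with $\hat z(0)=z(0)$. Since $\Pi\psi$ is Lipschitz on $\mathcal H^n$, Picard iteration gives a unique solution with real and imaginary parts in $\mathcal H^n$, and it is adapted. By (6) it is a linear network with deterministic gains $\gamma_i(t)=\mathbb E\psi_i'(\hat y_i(t))\in[0,\beta]$, where we set $\gamma_i=0$ if $\hat y_i$ is constant. Its mean and covariance obey closed differential equations. Let $\hat\omega=M^{-1/2}\hat y$ and

$$\operatorname{err}(T)=\frac1{nT}\int_0^T\mathbb E|\omega-\hat\omega|^2dt .$$

**Theorem 1.** *Under (2), for every network, initial state and load profile,*

$$\operatorname{err}(T)\le C\Delta^{1/4}\qquad\text{for all }T\ge1 .$$

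*If $\nu_1\ge1$, then also $\sup_{t\ge0}\frac1n\mathbb E|z(t)-\hat z(t)|^2\le C\Delta^{1/4}$.*

*Proof:* We show that

$$\operatorname{Var}\big(\hat y_i(t+h)\mid\mathcal F_t\big)\ge ch\quad(0\le h\le1),\qquad \operatorname{Cov}\hat y(t)\preceq Cm(t)I. \tag{8}$$

The theorem then follows from Lemmas 9 and 10 in the Appendix, with the real residual $\rho=\psi(\hat y)-\Pi\psi(\hat y)$.

Identify $\mathbb C^n$ with $\mathbb R^{2n}$. The centered process has drift matrix $\mathcal A(t):\zeta\mapsto\mathbf i\Omega\zeta-\Gamma(t)\operatorname{Re}\zeta$, where $\Gamma=\operatorname{diag}(\gamma_i)$. The conditional variance in (8) equals $\int_0^h\xi^T\Sigma\xi\,d\tau$, where $\xi$ is the real part of the adjoint solution that starts from the unit vector $e_i$ at time $t+h$. By Duhamel's formula,

$$\xi(\tau)=\cos(\tau\Omega)e_i-\int_0^\tau\cos\big((\tau-u)\Omega\big)\Gamma(t+h-u)\,\xi(u)\,du .$$

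With (5) this gives $(1+\beta)^2\int_0^h|\xi|^2\ge h/3$, which proves the first bound.

The covariance $\Theta$ of the full state satisfies $\dot\Theta=\mathcal A\Theta+\Theta\mathcal A^T+\operatorname{diag}(\Sigma,0)$, and $\mathcal A+\mathcal A^T=-2\operatorname{diag}(\Gamma,0)$. Hence $\Theta(t)\preceq\beta tI$. For $t\ge1$, the first bound gives $\gamma_i\ge\beta^{-1}\mathbb P(|\hat y_i|>\beta)\ge c$. Choose $C\ge\beta$ with $2C\Gamma\succeq\Sigma$ for $t\geq1$. Then $CI-\Theta$ solves the same Lyapunov equation with positive semidefinite source $\operatorname{diag}(2C\Gamma-\Sigma,0)$, and so stays positive semidefinite. ∎

### B. The role of dispersion

Dispersion cannot be dropped, even for the usual droop control.

**Theorem 2.** *Let $M=I$, $Q=qI$, $P=0$ and $\phi_i(\omega)=\alpha\operatorname{sign}(\omega)(|\omega|-\delta)_+$, with $q,\alpha,\delta>0$. On every network,*

$$c\Delta\le\liminf_{T\to\infty}\operatorname{err}(T)\le\limsup_{T\to\infty}\operatorname{err}(T)\le C\Delta ,$$

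*where $c$ and $C$ depend only on $q,\alpha,\delta$.*

*Proof:* There are unique $\sigma,\gamma>0$ with $\gamma=\alpha\mathbb P(|\sigma Z|>\delta)$ and $2\gamma\sigma^2=q$. Let $z^\infty$ be the stationary solution of the linear network with all gains equal to $\gamma$. Its covariance is $\sigma^2$ times the identity on $\{v_0^T\operatorname{Im}z=0\}$. Hence it also solves the equation in (7), and

$$\tfrac12\tfrac d{dt}\mathbb E|\hat z-z^\infty|^2=-\mathbb E\langle\phi(\hat y)-\phi(y^\infty),\hat y-y^\infty\rangle\le-\frac\alpha2\sum_i\mathbb E\big[1_{|y_i^\infty|\ge3\delta}(\hat y_i-y_i^\infty)^2\big].$$

The event here has a fixed positive probability, and a nonzero Gaussian variable $u$ satisfies $\mathbb P(u^2\le\vartheta^2\mathbb Eu^2)\le C\vartheta$. So the right side is at most $-c\,\mathbb E|\hat y-y^\infty|^2$. This quantity is therefore integrable in time, and we may replace $\hat y$ by $y^\infty$ in the theorem.

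Let $A(\tau)$ be the frequency impulse response of the linear network. It is a function of $\Omega$. Computing the autocovariance of $y^\infty$ from the stationary state, and again from the noise, gives

$$\mathbb E\,y^\infty(t+\tau)y^\infty(t)^T=\sigma^2A(\tau)=q\int_0^\infty A(s+\tau)A(s)\,ds,\qquad\tau\ge0. \tag{9}$$

On a mode of frequency $\nu$, $A$ is the derivative of

$$e^{-\mu\tau}\frac{\sin\big(\tau\sqrt{\nu^2-\mu^2}\big)}{\sqrt{\nu^2-\mu^2}}=e^{-\mu\tau}\int_0^\tau I_0\big(\mu\sqrt{\tau^2-s^2}\big)\cos(\nu s)\,ds,$$

where $\mu=\gamma/2$ and $I_0$ is the modified Bessel function [16, 6.677]. Thus

$$e^{\mu\tau}A(\tau)=\cos(\tau\Omega)+\int_0^\tau k(\tau,s)\cos(s\Omega)\,ds,$$

with a continuous scalar kernel that depends only on $\gamma$. This Volterra operator is invertible on $L^4(0,1)$, so

$$cn\Delta\le\int_0^1\sum_{i,j}A_{ij}(\tau)^4d\tau\le Cn\Delta. \tag{10}$$

Put $r=\phi(y^\infty)-\gamma y^\infty$, and let $\chi_\ell$ be the coefficients of $\phi_i(\sigma Z)$ in the orthonormal Hermite basis. Since $\phi_i$ is odd,

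$$\mathbb E\,r_i(t+\tau)r_j(t)=\sum_{\ell=3,5,\dots}\chi_\ell^2A_{ij}(\tau)^\ell . \tag{11}$$

This is at most $C|A_{ij}(\tau)|^3$ in absolute value. Identity (25) in the Appendix, Hölder's inequality and (10) give hypothesis (b) of Lemma 9 with $\eta=C\Delta$. Hypothesis (a) holds as in Theorem 1. Applying the lemma to $z^\infty$ proves the upper bound.

For the lower bound, let $\xi(t)=-\int_0^\infty A(s)r(t-s)ds$ be the stationary response to $-r$. By (9)–(11),

$$\mathbb E|\xi|^2=\frac1\gamma\sum_{\ell=3,5,\dots}\chi_\ell^2\int_0^\infty\sum_{i,j}A_{ij}(\tau)^{\ell+1}d\tau\ge cn\Delta .$$

Here every term is nonnegative, and $\sqrt6\chi_3=\sigma\alpha\,\mathbb E[(Z^2-1)1_{|\sigma Z|>\delta}]>0$.

Let $d=y-y^\infty$. Then $d-\xi$ is a response of the same linear network to the input $\gamma d-\phi(y)+\phi(y^\infty)$, whose norm is at most $\alpha|d|$. The energy inequality gives

$$\int_0^T\mathbb E|d-\xi|^2\le(\alpha/\gamma)^2\int_0^T\mathbb E|d|^2+O(1)$$

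as $T\to\infty$. Hence $T\,\mathbb E|\xi|^2\le C\int_0^T\mathbb E|d|^2+O(1)$. ∎

## V. Reverse Engineering

From now on, $P$ is constant with $|P_i|\le K$, and the network starts at rest, $z(0)=0$.

### A. The optimization problem and its algorithm

Define a routing matrix and a weight for each mode by

$$R_{ik}=v_k(i)^2/M_i,\qquad w_k=\tfrac12v_k^T\Sigma v_k .$$

Thus $w_k$ is the power that the noise injects into mode $k$. Note that $\sum_kR_{ik}=1/M_i$, $\sum_iM_iR_{ik}=1$ and $c\le w_k\le C$. The mean response and the price of bus $i$, at mean frequency $a$ and variance $s>0$, are

$$\bar\phi_i(a,s)=\mathbb E\phi_i(a+\sqrt sZ),\qquad p_i(a,s)=\mathbb E\phi_i'(a+\sqrt sZ).$$

With $s_i=\sum_kR_{ik}x_k$ and $q_k=\sum_iR_{ik}\,p_i(a,s_i)$, consider

$$\dot x_k=\kappa_k\,(w_k-x_kq_k),\qquad k=0,\dots,n-1, \tag{12}$$

$$\Big(\sum_iM_i\Big)\dot a=-\sum_i\big(\bar\phi_i(a,s_i)+P_i\big), \tag{13}$$

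where $\kappa_0=2$, $\kappa_k=1$ for $k\ge1$, and $a(0)=0$, $x(0)=0$.

Equation (12) is the primal algorithm of [2] with fractional routing. Flow $k$ has rate $x_k$ and willingness to pay $w_k$. Link $i$ carries the load $s_i$ and charges the price $p_i$. Equation (13) is an aggregate swing equation.

Let $\Phi_i(\omega)=\int_0^\omega\phi_i$, and consider

$$\min_{a\in\mathbb R,\ x>0}\quad U=\sum_i\mathbb E\Phi_i\big(a+\sqrt{s_i}Z\big)+a\sum_iP_i-\frac12\sum_kw_k\log x_k . \tag{14}$$

With the modal variables and weights removed, this is the dual of the cost minimization problem in [1].

**Proposition 3.** *The function $U$ is strictly convex in $(a,\sqrt{x_0},\dots,\sqrt{x_{n-1}})$. System (12)–(13) is a gradient algorithm in these variables. It has a unique solution, which converges to the unique minimizer $(a^*,x^*)$ of (14).*

*Proof:* Put $u_k=\sqrt{x_k}$. The $i$th expectation equals $\mathbb E\Phi_i(a+\sum_k\sqrt{R_{ik}}u_kZ_k)$ with independent standard normals $Z_k$, so it is convex in $(a,u)$. The logarithmic term is strictly convex in $u$, and $\partial_a^2U=\sum_ip_i>0$. Hence $U$ is strictly convex. Its sublevel sets are compact, because $\Phi_i(\omega)\ge c\omega^2-C$.

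Gaussian integration by parts gives $\partial U/\partial u_k=q_ku_k-w_k/u_k$. So (12)–(13) reads

$$\dot u_k=-\frac{\kappa_k}2\frac{\partial U}{\partial u_k},\qquad \Big(\sum_iM_i\Big)\dot a=-\frac{\partial U}{\partial a}.$$

The gradient flow of a lower semicontinuous convex function has a unique solution from each point in the closure of its domain, and lies in the domain for $t>0$ [17, Ch. III]. Convergence follows with $U$ as Lyapunov function. ∎

At the optimum, the mean responses $\bar\phi_i(a^*,s_i^*)$ balance the load at a common marginal cost $a^*$. They therefore solve the dispatch problem of [1] for the smoothed curves $\bar\phi_i(\cdot,s_i^*)$. The modal allocation determines how much each curve is smoothed.

### B. Frequency dynamics as congestion control algorithm

Let $g=\min_k(\nu_{k+1}-\nu_k)$. Let $\mathcal E_k=\frac12|v_k^Tz|^2$ be the energy of mode $k$ in the nonlinear system (1), and let $\mathcal W_2$ denote the quadratic Wasserstein distance.

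**Theorem 4.** *Assume (2), a constant load with $|P_i|\le K$, a start at rest, and $g\ge1$. Put $\eta=\Delta^{1/4}+g^{-1}$. Then for all $t\ge0$,*

$$\frac1n\sum_i\mathcal W_2\big(\operatorname{law}\omega_i(t),\,N(a(t),s_i(t))\big)^2\le C\eta,\qquad \frac1n\sum_{k\ge1}\big|\mathbb E\mathcal E_k(t)-x_k(t)\big|\le C\sqrt\eta .$$

*Proof:* We build a Gaussian process from the solution of (12)–(13) and apply Lemma 9 to it.

*Step 1: Bounds on the algorithm.* Since $0\le q_k\le\beta$, we have $cm(t)\le x_k\le Ct$. For $t\ge1$ this gives $s_i\ge c$, and hence $p_i,q_k\ge c$. Therefore $x_k$ and $s_i$ lie between $cm(t)$ and $Cm(t)$.

As $|\bar\phi_i-\phi_i(a)|\le K\sqrt{s_i}$, (2) and (13) give $|a|\le C$. Thus $|\dot a|,|\dot s_i|\le C$. Gaussian smoothing gives $|\partial_s\bar\phi_i|,|\partial_ap_i|\le C/\sqrt s$ and $|\partial_sp_i|\le C/s$. So along the solution,

$$\Big|\frac{d\bar\phi_i}{dt}\Big|+|\ddot a|\le\frac C{\sqrt{m(t)}},\qquad\Big|\frac{dp_i}{dt}\Big|\le\frac C{m(t)}. \tag{15}$$

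*Step 2: The comparison process.* Let $\Gamma=\frac12\sum_k\kappa_kq_kv_kv_k^T$. In this proof, set

$$\hat z=aM^{1/2}\mathbf 1+\zeta,\qquad d\zeta=(\mathbf i\Omega-\Gamma)\zeta\,dt+dW,\qquad\zeta(0)=0 .$$

Subscripts $k,l$ denote components in the basis $(v_k)$. Explicitly,

$$\zeta_k(t)=\int_0^te^{\mathbf i\nu_k(t-u)}E_k(t,u)\,dW_k(u),\qquad E_k(t,u)=\exp\Big(-\frac{\kappa_k}2\int_u^tq_k\Big).$$

In particular, $\zeta_0$ is real. Step 1 gives $\mathbb E\zeta\zeta^*\preceq Cm(t)I$. Together with (5), and with $E_k(t,u)\ge e^{-\beta}$ for $t-u\le1$, this yields both bounds in (8).

Solving (12) gives $x_k=\kappa_kw_k\int_0^tE_k(t,u)^2du$. Hence $\frac12\mathbb E|\zeta_k|^2=x_k$ for $k\ge1$. Moreover,

$$\operatorname{Cov}(\hat y_k,\hat y_l)=\Sigma_{kl}\int_0^t\cos(\nu_k\tau)\cos(\nu_l\tau)\,(E_kE_l)(t,t-\tau)\,d\tau .$$

Expand the product of cosines. The constant part occurs only for $k=l$, and contributes $x_k$. Every other part has frequency at least $g$. Since $E_kE_l$ is positive and decreases from $1$ as $\tau$ grows, the second mean value theorem bounds their total by $|\Sigma_{kl}|/g$. Thus, in Frobenius norm,

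$$\Big\|\operatorname{Cov}\hat y-\sum_kx_kv_kv_k^T\Big\|_F\le\|\Sigma\|_F/g\le C\sqrt n/g .$$

Let $\hat s_i$ be the variance of $\hat\omega_i$ at bus $i$, where $\hat\omega=M^{-1/2}\hat y$. Then

$$\sum_i\big(\sqrt{\hat s_i}-\sqrt{s_i}\big)^2\le\sum_i|\hat s_i-s_i|\le Cn/g. \tag{16}$$

*Step 3: The residual.* Let $H=\operatorname{diag}(p_i(a,s_i)/M_i)$. By (6), $\hat z$ satisfies (21) with $\rho=r+\rho^1+\rho^2+\rho^3$, where $r=\psi(\hat y)-\Pi\psi(\hat y)$ and

$$\begin{aligned}
\rho^1_i&=M_i^{-1/2}\Big[\bar\phi_i(a,\hat s_i)-\bar\phi_i(a,s_i)+\big(p_i(a,\hat s_i)-p_i(a,s_i)\big)(\hat\omega_i-a)\Big],\\
\rho^2_i&=M_i^{-1/2}\big(\bar\phi_i(a,s_i)+P_i+M_i\dot a\big),\\
\rho^3&=H\operatorname{Re}\zeta-\Gamma\zeta .
\end{aligned}$$

We bound the contribution of each term to hypothesis (b). By Lemma 10, that of $r$ is at most $Cn\Delta^{1/4}$.

Both $\bar\phi_i(a,\sigma^2)$ and $\sigma p_i(a,\sigma^2)=\mathbb E[Z\phi_i(a+\sigma Z)]$ are $K$-Lipschitz in $\sigma$, and $p_i\le K$. So (16) gives $\mathbb E|\rho^1|^2\le Cn/g$.

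By (13), $\rho^2$ is orthogonal to $v_0$, and $\|\Omega^{-1}\|\le1/g$ on $v_0^\perp$. Integration by parts and (15) bound its contribution by $Cn/g^2$.

Finally, $v_k^THv_k=q_k$ and $\zeta_0$ is real. So the resonant terms of $\rho^3$ cancel:

$$\rho^3_k=\frac12\sum_{l\ne k}H_{kl}\zeta_l+\frac12\sum_{l:\,(k,l)\ne(0,0)}H_{kl}\bar\zeta_l .$$

On these two index sets define, respectively,

$$A^-_{kl}=\frac{H_{kl}}{2\mathbf i(\nu_l-\nu_k)},\qquad A^+_{kl}=-\frac{H_{kl}}{2\mathbf i(\nu_l+\nu_k)},$$

and let the other entries be zero. Then $\|A^\pm\|_F\le C\sqrt n/g$ and $\|\dot A^\pm\|_F\le C\sqrt n/(g\,m(t))$. The product rule gives

$$d\big[e^{-\mathbf it\Omega}(A^-\zeta+A^+\bar\zeta)\big]=e^{-\mathbf it\Omega}\Big[\big(\rho^3+(\dot A^--A^-\Gamma)\zeta+(\dot A^+-A^+\Gamma)\bar\zeta\big)dt+(A^-+A^+)dW\Big].$$

For any deterministic matrix $A$, both $\mathbb E|A\zeta|^2$ and $\mathbb E|A\bar\zeta|^2$ are at most $Cm(t)\|A\|_F^2$. Integrate over an interval of length at most one. Since $m^{-1/2}$ is locally integrable, every term other than the $\rho^3$ term has $L^2$ norm at most $C\sqrt n/g$. So $\rho^3$ contributes at most $Cn/g^2$.

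*Step 4: Conclusion.* Since $\nu_1\ge g\ge1$, Lemma 9 gives $\sup_t\mathbb E|z-\hat z|^2\le Cn\eta$. The first claim follows from this coupling and (16). The second follows from the Cauchy–Schwarz inequality, because $\frac12\mathbb E|v_k^T\hat z|^2=x_k\le C$ for $k\ge1$, and $\eta\le2$. ∎

### C. The impact of deadband

We now take the case in which [1] finds persistent oscillations, and add weak noise.

**(D)** Each $\phi_i$ is odd, vanishes on $[-\delta_i,\delta_i]$, and has slope in $[K^{-1},K]$ elsewhere, with $K^{-1}\le\delta_i\le K$. Moreover, $\sum_iP_i=0$ and $Q=\varepsilon Q^0$, where $M$ and $Q^0$ satisfy (2).

Here $\delta_i$ is the half-width of the deadband. In this subsection $c$ and $C$ do not depend on $\varepsilon$. Write $w_k=\varepsilon w_k^0$ and $\Lambda=2\log(1/\varepsilon)$. For weights $\tilde w\ge0$ and capacities $b$, the proportional fairness problem of [2] is

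$$\max_{X>0}\ \sum_k\tilde w_k\log X_k\qquad\text{subject to}\qquad\sum_kR_{ik}X_k\le b_i\ \text{ for all }i. \tag{17}$$

**Theorem 5.** *Assume (D), with $\varepsilon$ below a threshold that depends only on $K$. Let $(a^*,x^*)$ minimize (14). Then $a^*=0$, and $X=\Lambda x^*$ solves (17) for weights and capacities that satisfy*

$$\frac1n\sum_k|\tilde w_k-w_k^0|\le\frac C\Lambda,\qquad\frac1n\sum_i|b_i-\delta_i^2|\le\frac{C\log\Lambda}\Lambda. \tag{18}$$

*The oscillation energy per bus satisfies*

$$\frac c\Lambda\le\frac1n\sum_{k\ge1}x_k^*\le\frac C\Lambda. \tag{19}$$

*On a fixed network, $X$ converges as $\varepsilon\to0$ to the solution of (17) with $\tilde w=w^0$ and $b_i=\delta_i^2$.*

*Proof:* $U$ is even in $a$, so $a^*=0$. Put $S_i=\Lambda s_i^*$ and $\lambda_i=p_i(0,s_i^*)/(\varepsilon\Lambda)$. Stationarity in (12) gives

$$w_k^0=X_k\sum_iR_{ik}\lambda_i,\qquad\text{and so}\qquad\sum_i\lambda_iS_i=\sum_kw_k^0\le Cn. \tag{20}$$

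The price $p_i$ is within a factor $K$ of $\mathbb P(Z^2>\Lambda\delta_i^2/S_i)$. We use $\mathbb P(Z^2>u)\le e^{-u/2}$, and $\mathbb P(Z^2>u)\ge cu^{-1/2}e^{-u/2}$ for $u\ge1$.

If $S_i<\delta_i^2$, the first estimate gives $\lambda_i\le K/\Lambda$. If $S_i>\delta_i^2/(1-5\Lambda^{-1}\log\Lambda)$, the second, with $u=\Lambda-5\log\Lambda$, gives $\lambda_i\ge c\Lambda$. By (20), the loads $S_i$ of the latter buses sum to at most $Cn/\Lambda$.

Define

$$b_i=\max(S_i,\delta_i^2),\qquad\tilde\lambda_i=\lambda_i1_{S_i\ge\delta_i^2},\qquad\tilde w_k=X_k\sum_iR_{ik}\tilde\lambda_i .$$

Then $(X,\tilde\lambda)$ satisfies the KKT conditions of (17). The bound on $b$ follows from the preceding paragraph. Also $0\le\tilde w_k\le w_k^0$, and

$$\sum_k(w_k^0-\tilde w_k)=\sum_{i:\,S_i<\delta_i^2}\lambda_iS_i\le Cn/\Lambda .$$

This proves (18).

The upper bound in (19) follows from $\sum_kX_k=\sum_iM_iS_i\le K\sum_ib_i$. For the lower bound, (20) gives $\sum_k\tilde w_k/X_k=\sum_i\tilde\lambda_i/M_i\le Cn$. Hence

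$$cn^2\le\Big(\sum_{k\ge1}\tilde w_k\Big)^2\le\sum_{k\ge1}\frac{\tilde w_k}{X_k}\,\sum_{k\ge1}\tilde w_kX_k\le Cn\sum_{k\ge1}X_k .$$

On a fixed network, $X$ and $\tilde\lambda$ stay bounded as $\varepsilon\to0$. By (18), every limit point satisfies the KKT conditions for $w^0$ and $(\delta_i^2)$. That problem has a unique solution. ∎

Theorem 5 concerns problem (14). It transfers to the physical network through Theorem 4, whose constant deteriorates as $\varepsilon\to0$. So $\eta$ must be small in a way that depends on $\varepsilon$. The logarithmic lower bound, however, needs no dispersion. Let $y_\perp$ be the component of $y$ orthogonal to $v_0$, which vanishes exactly when the frequencies are synchronized.

**Proposition 6.** *Assume (D), with $\varepsilon$ below a threshold that depends only on $K$. On every network with $n\ge C\Lambda$ buses, the solution of (1) satisfies*

$$\liminf_{T\to\infty}\frac1{nT}\int_0^T\mathbb E|y_\perp|^2dt\ge\frac c\Lambda .$$

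*Proof:* Since $\sum_iP_i=0$, a constant shift of $\theta$ removes $P$. Itô's formula for $|z|^2$, together with $\langle\psi(y),y\rangle\ge c|y|^2-Cn$, bounds the long-run average of $\mathbb E|y|^2$ by $Cn$.

Let $z^\gamma$ be the stationary linear network driven by $W$, with all gains equal to $\gamma=C_1\varepsilon\Lambda$. Then $\operatorname{Cov}y^\gamma\preceq\beta(2C_1\Lambda)^{-1}I$ and $2\gamma\mathbb E|y^\gamma|^2=\operatorname{tr}\Sigma\ge n\varepsilon/\beta$.

The convex function $\Psi(y)=\sum_i\Phi_i(M_i^{-1/2}y_i)$ is nonnegative and has gradient $\psi$. Each term vanishes in the deadband and grows at most quadratically. So we can fix $C_1$, depending only on $K$, such that $\mathbb E\Psi(y^\gamma)\le Cn\varepsilon^2$. By convexity,

$$\tfrac12\tfrac d{dt}|z-z^\gamma|^2=-\langle\psi(y)-\gamma y^\gamma,y-y^\gamma\rangle\le\Psi(y^\gamma)+\gamma\langle y^\gamma,y\rangle-\gamma|y^\gamma|^2 .$$

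Thus the lower long-run average of $\mathbb E\langle y^\gamma,y\rangle$ is at least $cn/\Lambda$. The components along $v_0$ contribute at most $C\sqrt{n/\Lambda}$, which is less than half of this when $n/\Lambda$ is large. The claim follows from the Cauchy–Schwarz inequality and $\mathbb E|y^\gamma|^2\le Cn/\Lambda$. ∎

### D. Examples

Let $\iota=\frac1n\sum_{i,k}v_k(i)^4$. This number is small when most modes extend over many buses.

**Proposition 7.** *(i) Consider the periodic square lattice of fixed dimension and side $\ell$, with unit inertias and line parameter $B$. Then $\Delta\to0$ as $\min(\ell,B)\to\infty$.*

*(ii) Fix a connected graph and its inertias. For almost every choice of line parameters, multiplying them all by $\lambda\to\infty$ gives $g\to\infty$ and $\lim\Delta\le3\iota$.*

*Proof:* (i) The natural frequencies are $\sqrt B\,\bar\nu(k)$, where $\bar\nu(k)^2=4\sum_j\sin^2(k^{(j)}/2)$. By Fourier expansion, the integrand of (4) is the average of $\cos(t\sqrt Bf)$ over wave vectors and signs, with

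$$f=\pm\bar\nu(k_1)\pm\bar\nu(k_2)\pm\bar\nu(k_3)\pm\bar\nu(k_1+k_2+k_3).$$

For $B\ge B_0$, $\Delta$ is therefore at most a Riemann sum of the continuous function $\min\{1,(\sqrt{B_0}|f|)^{-1}\}$.

The function $f$ is analytic off a closed null set. It vanishes on no open set, since its mixed derivative in $k_1,k_2$ is $\pm\nabla^2\bar\nu$, and $\bar\nu$ is nowhere affine. So $f\ne0$ almost everywhere, and the limiting integral tends to zero as $B_0\to\infty$.

(ii) Fix a nonzero integer vector $(j_k)_{k\ge1}$. The product of $\sum_k\pm j_k\nu_{\tau(k)}$ over all signs and permutations $\tau$ is a symmetric polynomial in the $\nu_k^2$. Hence it is a polynomial in the line parameters.

Keep only a spanning tree, with incidence matrix $E$. Since $E^TM^{-1}E$ is positive definite, the numbers $\nu_1^2,\dots,\nu_{n-1}^2$ are within fixed factors of the sorted tree parameters. If these grow rapidly enough, no factor of the product vanishes. So the polynomial is nonzero, and $\nu_1,\dots,\nu_{n-1}$ are rationally independent for almost all parameters.

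In that case $g\to\infty$. By Weyl's theorem, the time average in (4) tends to an average over independent uniform phases. Let $V_{ik}=v_k(i)^2$, a doubly stochastic matrix. The fourth-moment inequality for sums of independent symmetric variables gives

$$\lim\Delta\le\frac3n\sum_{i,j}\Big(\sum_kV_{ik}V_{jk}\Big)^2=\frac3n\|VV^T\|_F^2\le\frac3n\|V\|_F^2=3\iota .\qquad∎$$

For an example with several areas, take any network with unit inertias and simple spectrum, and form its Cartesian product with a uniform path of $\ell$ buses. For all but finitely many values of the path's line parameter, the spectrum is simple, $R$ is the tensor product of the two routing matrices, and $\iota\le2/\ell$. After an arbitrarily small perturbation, (ii) applies. So Theorem 4 is asymptotically exact on families that retain the routing structure of the given network.

**Remark 8.** *In the regime of Theorems 4 and 5, choosing a deadband means choosing a capacity. Up to the average errors in (18), it caps the local frequency variance at $\delta_i^2/\Lambda$, and the modes share these caps in a proportionally fair way. The droop slopes, which determine the dispatch in [1], do not appear in the limiting problem.*

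## VI. Conclusion

Under (2), a dispersive network with nonlinear frequency control and random loads behaves like its Gaussian closure. When the natural frequencies are also well separated, its response to a load step follows a congestion control algorithm and approximately solves the convex problem (14). In the balanced deadband case, the weak-noise limit of that problem is proportional fairness.

The error bounds are averages over buses, and do not control rare excursions at a given bus. We have not treated nonlinear power flows, governor lags or buses without inertia. We also make no claim about the size of $\Delta$ in existing grids, though it can be computed from their inertias and line parameters.

## Appendix: Stability of the Frequency Dynamics

The first lemma says that a residual matters only through its effect on the uncontrolled network. In the deadband there is no dissipation, and fresh noise makes up for this.

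**Lemma 9.** *Assume (2), and let $z$ solve (3). Let $\hat z$ and $\rho$ be adapted and locally square integrable, with $v_0^T\operatorname{Im}\hat z=0$ and*

$$d\hat z=\big(\mathbf i\Omega\hat z-\psi(\hat y)-\pi+\rho\big)dt+dW,\qquad\hat y=\operatorname{Re}\hat z. \tag{21}$$

*Suppose that $\rho$ is real or $\nu_1\ge1$, and that for all $t\ge0$:*

*(a) given $\mathcal F_t$, each $\hat y_i(s)$ with $t+\frac12\le s\le t+1$ is Gaussian with variance at least $c$;*

*(b) $\mathbb E\big|\int_t^se^{-\mathbf iu\Omega}\rho(u)du\big|^2\le n\eta$ for $t\le s\le t+1$.*

*Then for $T\ge1$,*

$$\int_0^T\mathbb E|y-\hat y|^2dt\le C\big(\mathbb E|z(0)-\hat z(0)|^2+n\eta T\big).$$

*If $\nu_1\ge1$ and $z(0)=\hat z(0)$, then $\sup_t\mathbb E|z-\hat z|^2\le Cn\eta$.*

*Proof:* Put $D=z-\hat z$, $d=\operatorname{Re}D$ and $f=\psi(y)-\psi(\hat y)$. Then $\dot D=\mathbf i\Omega D-f-\rho$. Fix a window $[t,t+1]$, and write $\|u\|^2=\mathbb E\int_t^{t+1}|u|^2$. The dissipation $\mathcal D=\mathbb E\int_t^{t+1}\langle f,d\rangle$ satisfies $\|f\|^2\le\beta\mathcal D$. Define

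$$J(s)=-\int_t^se^{\mathbf i(s-u)\Omega}\rho(u)\,du,\qquad Y=D-J,\qquad h(s)=\operatorname{Re}\big(e^{\mathbf i(s-t)\Omega}D(t)\big).$$

Then $\mathbb E|J(s)|^2\le n\eta$, $\dot Y=\mathbf i\Omega Y-f$ and $Y(t)=D(t)$. Hence

$$\|d-h\|\le\|f\|+\sqrt{n\eta}. \tag{22}$$

In modal components, let

$$|D|_*^2=\sum_k\big[(\operatorname{Re}D_k)^2+\min(1,\nu_k)^2(\operatorname{Im}D_k)^2\big].$$

The integrals of $|h|^2$ over $[t,t+1]$ and over $[t+\frac12,t+1]$ are both comparable to $|D(t)|_*^2$, with absolute constants. For $\nu\le1$, this follows from the Gram matrix of $\cos\nu s$ and $\nu^{-1}\sin\nu s$, which is continuous and positive definite up to $\nu=0$. For $\nu\ge1$, it follows from the Gram matrix of $\cos\nu s$ and $\sin\nu s$, which has a positive definite limit as $\nu\to\infty$.

*The dissipation controls the error.* If $|\hat y_i|\ge3\beta$, at least half of the interval between $\hat y_i$ and $y_i$ lies outside $[-\beta,\beta]$. So $|d_i|\le2\beta|f_i|$. In the second half of the window, this event has conditional probability at least $c$ given $\mathcal F_t$, by (a). Since $h$ is $\mathcal F_t$-measurable,

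$$c\,\mathbb E|D(t)|_*^2\le\mathbb E\int_{t+1/2}^{t+1}\sum_i1_{|\hat y_i|\ge3\beta}\,h_i^2\,ds\le8\beta^2\|f\|^2+2\|d-h\|^2 .$$

With (22), we obtain

$$\mathbb E|D(t)|_*^2+\|d\|^2\le C(\mathcal D+n\eta). \tag{23}$$

*Energy balance.* We have

$$\mathbb E|Y(t+1)|^2-\mathbb E|D(t)|^2=-2\mathcal D+2\mathbb E\int_t^{t+1}\langle f,\operatorname{Re}J\rangle .$$

To replace $Y$ by $D=Y+J$, we bound the cross term. On modes with $\nu_k<1$, the hypotheses give $\operatorname{Im}\rho_k=0$. Therefore $\operatorname{Im}J_k(t+1)=\nu_k\int_t^{t+1}\operatorname{Re}J_k$ on these modes, and

$$\big|\operatorname{Re}\langle Y(t+1),J(t+1)\rangle\big|\le|Y(t+1)|_*\Big(|J(t+1)|^2+\int_t^{t+1}|J|^2\Big)^{1/2}.$$

Also $|e^{\mathbf i\Omega}D|_*\le C|D|_*$. So (23) gives $\mathbb E|Y(t+1)|_*^2\le C(\mathcal D+n\eta)$. Young's inequality now yields

$$\mathbb E|D(t+1)|^2-\mathbb E|D(t)|^2\le-\mathcal D+Cn\eta. \tag{24}$$

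Summing (24) over consecutive windows and using (23) proves the first claim.

If $\nu_1\ge1$, then $|D|_*=|D|$, because $\operatorname{Im}D_0=0$. So (23)–(24) give $\mathbb E|D(t+1)|^2\le(1-c)\mathbb E|D(t)|^2+Cn\eta$. This proves the second claim at integer times. On those windows (24) gives $\mathcal D\le Cn\eta$, and intermediate times follow from $|D(s)|\le|D(t)|+\int_t^s|f|+|J(s)|$. ∎

The second lemma says that the nonlinear part of a Gaussian signal barely excites a dispersive network.

**Lemma 10.** *Let $\hat y(t)\in\mathcal H^n$ be adapted and satisfy (8). Then $r=\psi(\hat y)-\Pi\psi(\hat y)$ satisfies hypothesis (b) of Lemma 9 with $\eta=C\Delta^{1/4}$.*

*Proof:* Since $r$ is real,

$$\mathbb E\Big|\int_t^se^{-\mathbf iu\Omega}r(u)\,du\Big|^2=\int_t^s\!\!\int_t^s\sum_{i,j}\big[\cos((u-u')\Omega)\big]_{ij}\,\mathbb E\,r_i(u)r_j(u')\,du\,du'. \tag{25}$$

For $u,u'>0$, let $\varrho_{ij}$ be the correlation coefficient of $\hat y_i(u)$ and $\hat y_j(u')$. By (8), the variances at time $u$ are at least $cm(u)$ and the covariance matrix is at most $Cm(u)I$. The same holds at $u'$. So the matrix $\varrho$ has operator norm at most $C$, and $\sum_{i,j}\varrho_{ij}^2\le Cn$.

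By (6), the Hermite expansion of $r_i$ starts at degree two, and $\mathbb Er_i^2\le C$. Hence $|\mathbb E\,r_i(u)r_j(u')|\le C\varrho_{ij}^2$. By Hölder's inequality and $|\varrho_{ij}|\le1$, the sum in (25) is at most

$$C\Big(\sum_{i,j}\big[\cos((u-u')\Omega)\big]_{ij}^4\Big)^{1/4}n^{3/4}.$$

Integrating and applying Jensen's inequality gives $Cn\Delta^{1/4}$. ∎
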